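\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Va}{V_1^{\mathrm{TL}}}
\newcommand{\Vb}{V_2^{\mathrm{TL}}}
\newcommand{\Ws}{W^{\mathrm{sym}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Privacy and Utility Tradeoff for Distributed Noise\\ in Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum noise power for a single real-valued query under $(\e,\delta)$-differential privacy when the noise is a sum of independent shares, any $t$ of which may be known to the adversary. We prove that for symmetric shares, $\e\le\delta\le\delta_0$ and $t\ge t_0$, where $\delta_0,t_0$ are absolute constants, the infimum is \emph{exactly} the variance of the optimal Gaussian mechanism. In this setting, none of the gain of the truncated Laplacian mechanism over the Gaussian mechanism can be realized. For arbitrary shares and $t=1$, the power is asymptotically at least $1.27$ times that of the truncated Laplacian when $\e=\delta\to0$, and at least $1.5$ times when $\delta\to0$ and $\e=o(\delta)$. In the latter regime the exact result needs symmetry: a skewed noise, the Dickman distribution, beats the Gaussian. When instead $\delta=o(e^\e-1)$, a tilted Dickman noise asymptotically recovers the whole saving of the truncated Laplacian over the Laplacian.
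\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{DMNS06} limits how much the distribution of a released statistic can depend on the record of one individual. Its approximate form, $(\e,\delta)$-differential privacy, is due to \citet{DKMMN06}, who used it to analyze noise generated jointly by several parties.

When one trusted curator adds the noise, the tradeoff between privacy and utility for a single query is well understood. \citet{GV16} determined it up to constant factors for integer-valued queries in the high privacy regime, and \citet{BW18} calibrated the Gaussian mechanism exactly. \citet{GDGK18} then proved that the truncated Laplacian mechanism is asymptotically optimal, including its leading constant, in several high privacy regimes such as $\e=\delta\to0$. In their experiments it beats the optimal Gaussian mechanism throughout. \citet{AR23} gave related anti-concentration bounds for general tradeoff functions, and \citet{SLW23} computed better noise distributions numerically for fixed parameters.

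Without a trusted curator, a common solution is for each party to add an independent share of the noise inside a secure aggregation protocol \citep{Bon17}. Binomial, discrete Gaussian and Skellam shares have been used in this way \citep{Aga18,KLS21,AKL21}, and all of them are symmetric after centering. Infinitely divisible noise is convenient here because it can be split among any number of parties. For pure differential privacy with large $\e$, \citet{PS22} constructed such noise with error exponentially small in $\e$, and \citet{HM25} showed that it can attain the optimal order of mean squared error.

The truncated Laplacian distribution is bounded, so it is not infinitely divisible. This leaves open whether some other choice of shares can approach its noise power, or at least keep a part of its advantage over the Gaussian. The question is sharpest when $\delta$ is comparable to $\e$ or larger, because there the truncated Laplacian beats both the Gaussian and the Laplacian by a constant factor. We know of no earlier lower bound for this question, valid for any number of parties, beyond the bounds for a trusted curator.

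\subsection{Our Contributions}

We allow any number of parties and shares with different distributions, and require privacy when any $t$ shares are known to the adversary.

First, we find the exact minimum noise power for symmetric shares when $\e\le\delta\le\delta_0$ and $t\ge t_0$, for absolute constants $\delta_0$ and $t_0$. As an infimum over the number of parties, it equals the variance of the Gaussian mechanism of \citet{BW18} (Theorem~\ref{thm:main}). In particular, the Gaussian is exactly optimal among symmetric infinitely divisible noises in this range. Unlike the high-dimensional asymptotic optimality studied by \citet{WBP26}, this holds for one query and has no error term.

Second, we derive lower bounds without symmetry. Suppose that $t=1$, which only accounts for each party knowing its own share. The power is then asymptotically at least $1.27$ times that of the truncated Laplacian when $\e=\delta\to0$, and at least $1.5$ times when $\delta\to0$ and $\e=o(\delta)$ (Theorem~\ref{thm:one}). For infinitely divisible noise, the second factor improves to $1.71$ (Theorem~\ref{thm:id}).

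Third, we give two constructions which show that the exact result needs both symmetry and some restriction on $\e/\delta$. When $\delta\to0$ and $\e=o(\delta)$, Dickman noise achieves the factor $6e^{-2\gamma}\approx1.891$, where $\gamma$ is Euler's constant, against $6/\pi\approx1.910$ for the Gaussian (Theorem~\ref{thm:dickman}). So skewness helps distributed noise, although a trusted curator can always symmetrize for free. When $\delta=o(e^\e-1)$, a symmetric tilted version matches, to leading order, the saving of the truncated Laplacian over the Laplacian (Theorem~\ref{thm:tilted}).

\subsection{Organization}

Section~\ref{sec:form} defines the problem. Section~\ref{sec:upper} presents the two constructions, and Section~\ref{sec:lower} proves the lower bounds for general shares. Section~\ref{sec:tight} proves the exact result for symmetric shares. Section~\ref{sec:compare} computes the ratios to the truncated Laplacian mechanism, and Section~\ref{sec:concl} discusses what remains open.

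\section{Problem Formulation}\label{sec:form}

Let $q$ be a real-valued query with sensitivity $\D$, and let $\e\ge0$ and $0<\delta<\frac12$. Following \citet{GDGK18}, we call a noise $X$ \emph{private} if
\begin{equation}\label{eq:dp}
\Pr[X+a\in S]\le e^\e\Pr[X\in S]+\delta\quad\text{for all }|a|\le\D\text{ and all measurable }S\subseteq\R .
\end{equation}
Adding a constant or an independent random variable to a private noise keeps it private.

Suppose that $q(D)+\sum_iX_i$ is released, where party $i$ draws $X_i$. A coalition can subtract its own shares from the output, which leads to the following requirement.

\begin{definition}[Resilient Noise]
Independent random variables $X_1,\dots,X_n$, with $n>t$, form a \emph{$t$-resilient scheme} if $\sum_{i\notin I}X_i$ is private for every set $I$ of at most $t$ indices. The noise power of the scheme is $\E(\sum_iX_i)^2$.
\end{definition}

Let $W_t$ be the infimum of the noise power over all $n$ and all $t$-resilient schemes. Let $W_\infty$ be the infimum of $\E X^2$ over private infinitely divisible $X$. Define $\Ws_t$ and $\Ws_\infty$ in the same way, with each share, or $X$, symmetric about zero. We may assume that all shares are centered and have finite variance. If $X$ is centered, private and infinitely divisible, then $n$ independent copies of its $(n-t)$-th convolution root form a $t$-resilient scheme of power $\frac{n}{n-t}\E X^2$. Hence
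\[
W_1\le W_t\le W_\infty\qquad\text{and}\qquad W_t\le\Ws_t\le\Ws_\infty\qquad(t\ge1).
\]

There are two benchmarks. Put $\kappa:=\delta/(e^\e-1)$ and $\ell:=\log(1+\frac1{2\kappa})$. The truncated Laplacian noise has density proportional to $e^{-\e|x|/\D}$ on $|x|\le\ell\D/\e$. Its amplitude and power are \citep[Theorems 2 and 3]{GDGK18}
\begin{equation}\label{eq:tl}
\Va=\frac\D\e(1-2\kappa\ell),\qquad \Vb=\frac{2\D^2}{\e^2}\big(1-\kappa\ell^2-2\kappa\ell\big).
\end{equation}
For $\e=0$ we use the limiting uniform distribution.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. \citet{BW18} show that $N(0,\sigma^2)$ is private if and only if $H(\D/\sigma)\le\delta$, where
\begin{equation}\label{eq:H}
H(d):=\bar\Phi\Big(\frac\e d-\frac d2\Big)-e^\e\,\bar\Phi\Big(\frac\e d+\frac d2\Big)=\int_0^d\varphi\Big(\frac\e x-\frac x2\Big)dx .
\end{equation}
The second form follows by differentiation. Define $\sigma_G$ by $H(\D/\sigma_G)=\delta$. Then $\Ws_\infty\le\sigma_G^2$.

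The next lemma collects known facts \citep[cf.][]{GDGK18,AR23} in the form that we need.

\begin{lemma}\label{lem:basic}
Let $X$ be private, and let $\tau:=\frac{e^\e-1+2\delta}{e^\e+1}\le\delta+\frac\e2$. For $|a|\le\D$, the total variation distance between $X$ and $X+a$ is at most $\tau$. Every half-open interval of length $\D$ has probability at most $\tau$. Moreover, $\E|X|\ge\Va-\D$.
\end{lemma}

\begin{proof}
For the first claim, add \eqref{eq:dp} to the reverse inequality for the complement of $S$. Applying the first claim to half-lines gives the second.

For the third, let $p(x):=\Pr[X>x]+\Pr[X\le-x]$. Then $p(0)=1$ and $p(x+\D)\ge e^{-\e}(p(x)-2\delta)_+$. The corresponding function $p_{\mathrm{TL}}$ of the truncated Laplacian satisfies this with equality. So $p\ge p_{\mathrm{TL}}$ at nonnegative multiples of $\D$, and $p(x)\ge p_{\mathrm{TL}}(x+\D)$ for $x\ge0$. Now integrate.
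\end{proof}

\section{Upper Bound: Dickman Mechanisms}\label{sec:upper}

When $\e\ll\delta$, the truncated Laplacian is nearly uniform, and its merit is a flat top. The Dickman distribution has a flat top and is infinitely divisible. We use the following classical facts \citep[see][]{GMP22}. The nonnegative infinitely divisible variable $Z$ with no drift and L\'evy density $1/x$ on $(0,1]$ has mean $1$, variance $\frac12$ and density $e^{-\gamma}\rho(x)$ on $(0,\infty)$. Here Dickman's function $\rho$ is nonincreasing and equals $1$ on $[0,1]$.

\begin{theorem}[Dickman Mechanism]\label{thm:dickman}
The noise $\frac{e^{-\gamma}\D}{\delta}(Z-1)$ is private for every $\e\ge0$. Hence
\[
W_\infty\le\frac{e^{-2\gamma}\D^2}{2\delta^2}.
\]
\end{theorem}

\begin{proof}
The density of $Z$ is nonincreasing on its support. So for $a\ge0$, the total variation distance between $Z$ and $Z+a$ is $\Pr[Z\le a]\le e^{-\gamma}a$. This is at most $\delta$ when $a\le e^\gamma\delta$.
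\end{proof}

When $\delta\ll\e$, we start from the Laplacian and truncate its jumps rather than its values.

\begin{theorem}[Tilted Dickman Mechanism]\label{thm:tilted}
Let $\e>0$, and define $R$ by $\int_R^\infty e^{-x}x^{-1}dx=\log(1+\kappa)$. Let $G,G'$ be independent, with density proportional to $e^{-x}\rho(x/R)$ on $(0,\infty)$. Then $\frac\D\e(G-G')$ is symmetric, infinitely divisible and private. Its power is
\[
V=\frac{2\D^2}{\e^2}\big(1-(1+R)e^{-R}\big),\qquad\text{and}\qquad
\lim_{\kappa\to0}\frac{2\D^2/\e^2-V}{2\D^2/\e^2-\Vb}=1 .
\]
\end{theorem}

\begin{proof}
As an exponential tilt of $RZ$, the variable $G$ is infinitely divisible with L\'evy density $e^{-x}/x$ on $(0,R]$. Its variance is therefore $1-(1+R)e^{-R}$. Restoring the jumps larger than $R$ gives a standard exponential variable, and no such jump occurs with probability $1/(1+\kappa)$. Comparing densities on $(0,R)$ shows that $G$ has density $f(x)=(1+\kappa)e^{-x}\rho(x/R)$.

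Let $0\le a\le\e$. Since $\rho$ is nonincreasing, $f(x-a)-e^af(x)$ is nonnegative for $x>a$. It is nonpositive for $x<a$. Thus for every $S$,
\begin{align*}
\Pr[G+a\in S]-e^a\Pr[G\in S]&\le1-e^a\Pr[G>a]\\
&\le1-e^a+(1+\kappa)(e^a-1)=\kappa(e^a-1)\le\delta .
\end{align*}
Conditioning on $G'$ proves \eqref{eq:dp} for nonnegative shifts, and symmetry gives the negative shifts.

As $\kappa\to0$ we have $e^{-R}/R\sim\kappa$. So $(1+R)e^{-R}\sim\kappa\log^2(1/\kappa)\sim\kappa\ell^2+2\kappa\ell$, and the limit follows from \eqref{eq:tl}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section the shares need not be symmetric. We turn the lower bound on noise \emph{amplitude} for a trusted curator into a stronger lower bound on noise \emph{power} for distributed noise. The tool is the leave-one-out argument of Stein's method, as in the zero bias construction of \citet{GR97}.

\begin{lemma}\label{lem:stein}
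Let $X$ be the sum of independent centered variables $X_1,\dots,X_n$ with finite variances. Suppose that every $X-X_i$ gives probability at most $p$ to every open interval of length $a$. Then
\[
p\,\E X^2\ge\frac a2\,\E|X|-\frac{a^2}{16}.
\]
\end{lemma}

\begin{proof}
Let $c(x)$ be the point of $[-\frac a2,\frac a2]$ nearest to $x$. By the hypothesis, $c_i(x):=\E\,c(X-X_i+x)$ is $p$-Lipschitz. If $X_i'$ is an independent copy of $X_i$, then
\[
\E[X_i\,c(X)]=\tfrac12\E\big[(X_i-X_i')(c_i(X_i)-c_i(X_i'))\big]\le p\Var X_i .
\]
Sum over $i$, and use $x\,c(x)\ge\frac a2|x|-\frac{a^2}{16}$.
\end{proof}

\begin{theorem}[Lower Bound with One Known Share]\label{thm:one}
\[
W_1\ge\frac1\tau\Big(\frac{\D\Va}2-\frac{9\D^2}{16}\Big).
\]
\end{theorem}

\begin{proof}
In a $1$-resilient scheme, the total noise $X$ and all the $X-X_i$ are private. Apply Lemma~\ref{lem:stein} with $a=\D$ and $p=\tau$, and bound $\E|X|$ by Lemma~\ref{lem:basic}.
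\end{proof}

For infinitely divisible noise we can do better, because the large jumps can be removed.

\begin{theorem}[Lower Bound for Infinitely Divisible Noise]\label{thm:id}
As $\e,\delta\to0$,
\[
W_\infty\ge(0.1428-o(1))\,\D^2/\tau^2 .
\]
\end{theorem}

\begin{proof}
We first show that if an infinitely divisible law has variance $1$ and a density bounded by $M$, then $M\ge0.378$.

Delete its jumps of absolute size more than $\frac32$. If they carry variance $\theta$, their total rate is at most $4\theta/9$. The remaining law thus has a density bounded by $Me^{4\theta/9}$, and in particular $\theta<1$. Let $Y$ have this law, standardized to mean $0$ and variance $1$. Its density is bounded by
\[
M':=Me^{4\theta/9}\sqrt{1-\theta}\le Me^{-\theta/18-\theta^2/4},
\]
and the bound on its jumps gives $\E Y^4\le3+\frac{9}{4(1-\theta)}$. Apply Lemma~\ref{lem:stein} to $n$ copies of the $(n-1)$-th convolution root of $Y$, with $p=M'a$. Letting $a\to0$ and $n\to\infty$ gives $\E|Y|\le2M'$.

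The polynomial
\[
P(x):=(x-3)^2(x-\tfrac54)(x+\tfrac{29}4)=x^4-36.0625x^2+108.375x-81.5625
\]
is negative on $[0,\frac54)$ and nonnegative afterwards. So $\E P(|Y|)\ge2M'\int_0^{5/4}P\ge-80.31M'$. Inserting the moment bounds gives
\[
M'\ge\frac{117.625-\E Y^4}{297.06}\ge0.378\Big(1-\frac{0.021\,\theta}{1-\theta}\Big).
\]
If $\theta\le0.8$, the last factor is at least $1-0.021(\theta+5\theta^2)\ge e^{-\theta/18-\theta^2/4}$, and so $M\ge0.378$. If $\theta>0.8$, we use the bound $M'\ge1/\sqrt{12}$, valid for every density of variance $1$. It gives $M\ge e^{-4/9}\sqrt{5/12}>0.41$.

Now take private centered infinitely divisible noises $X$ along a sequence $\e,\delta\to0$, such that $\Var(\tau X/\D)\to v<\infty$. A subsequence of $\tau X/\D$ converges weakly to an infinitely divisible law of variance at most $v$. By Lemma~\ref{lem:basic}, the limit gives each open interval at most its length, so it has a density bounded by $1$. Hence $v\ge0.378^2>0.1428$.
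\end{proof}

\section{Tightness of the Gaussian Upper Bound for Symmetric Shares}\label{sec:tight}

In this section we prove that $\Ws_t=\sigma_G^2$ when $\e\le\delta\le\delta_0$ and $t\ge t_0$.

It is a standard fact that the characteristic function of a symmetric infinitely divisible law dominates that of the Gaussian with the same variance. Its density at zero is therefore at least the Gaussian one. For $\e>0$, however, the test that is tight for the Gaussian has its threshold away from zero. A noise that is close to a lattice has an oscillating density, which may have a trough at that threshold. We handle this by randomizing the threshold using the jump distribution of the noise itself. The randomization damps the frequencies at which the density can oscillate, and it costs less than what the jumps add at low frequencies.

We use the notation
\[
g(u):=e^{-u^2/2},\qquad s(y):=\frac{2(1-\cos y)}{y^2}=\prod_{j\ge1}\Big(1-\frac{y^2}{4\pi^2j^2}\Big)^2,\qquad \av F:=\frac1{\sqrt{2\pi}}\int_\R F(u)\,du .
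\]
Fix $d>0$ and $z\ge0$. Later $d$ will be the sensitivity in units of the standard deviation, and $zd$ will be $\e$. Let $U$ have density proportional to $e^{zx}$ on $[-\frac d2,\frac d2]$. For a bounded random variable $T$, put
\[
k_T(u):=\E\Big[\cos(uT)+z\,\frac{\sin(uT)}u\Big].
\]
Random variables that are added below are independent. Adding a symmetric variable to $T$ multiplies $k_T$ by the characteristic function of that variable.

\begin{lemma}\label{lem:test}
Let $X$ be symmetric with integrable characteristic function $\chi$, let $T$ be bounded and independent of $X$, and let $c:=\int_0^de^{zx}dx$. Then
\begin{equation}\label{eq:test}
\Pr[X>T-\tfrac d2]-e^{zd}\Pr[X>T+\tfrac d2]=c\Big(\frac{\av{\chi k_{T+U}}}{\sqrt{2\pi}}-\frac z2\Big).
\end{equation}
Let $L:=\av{gk_{z+U}}$. If $z\le0.28$, then
\begin{equation}\label{eq:quad}
\av{gk_{T+U}}\ge L-0.5066\,\E(T-z)^2 .
\end{equation}
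\end{lemma}

\begin{proof}
Let $f$ be the density of $X$. By Fourier inversion,
\[
-e^{-zx}\frac{d}{dx}\big(e^{zx}\Pr[X>x]\big)=f(x)-z\Pr[X>x]=\frac{\av{\chi k_x}}{\sqrt{2\pi}}-\frac z2 .
\]
Multiplying by $e^{z(x-T+d/2)}$, integrating over $[T-\frac d2,T+\frac d2]$ and averaging over $T$ gives \eqref{eq:test}.

For standard normal $X$ and constant $T$, the left side of \eqref{eq:test} is stationary at $T=z$. Also $F(x):=\av{gk_x}$ satisfies $F'(x)=(z-x)e^{-x^2/2}$, so
\[
-F''(x)=(1+zx-x^2)e^{-x^2/2}\le e^{zx-3x^2/2}\le e^{z^2/6}\le1.0132 .
\]
Taylor's theorem for $x\mapsto\E F(x+U)$ at $x=z$ gives \eqref{eq:quad}.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:key}
There is an absolute constant $d_0>0$ such that the following holds for $d\le d_0$ and $z\le0.28$. Let $K$ be a probability measure on $[0,\infty)$, and let $\psi(u):=\frac{u^2}2\int s(ux)K(dx)$. Let $\chi$ be an even integrable function such that
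\begin{equation}\label{eq:chi}
g\le\chi\le e^{-\psi},\qquad \chi=e^{-\psi}\text{ on }[-5.5,5.5],\qquad \chi(u)\le2\sqrt d\text{ for }|u|\ge d^{-1/2}.
\end{equation}
Then $\av{\chi k_{T+U}}\ge L$ for some random variable $T$ with $|T|\le1$.
\end{lemma}

\begin{proof}
Suppose not. All $o(1)$ terms below tend to zero with $d$, uniformly in $z$, $K$ and $\chi$. Define
\[
r:=\chi-g\ge0,\qquad \xi(u):=\frac{u^2}2-\psi(u)\ge0,\qquad b:=\sqrt{2/5},\qquad m:=\int\min(x,b)^2K(dx).
\]
We have $\frac{y^2}{12}-\frac{y^4}{360}\le1-s(y)\le\min(\frac{y^2}{12},1)$. Also $s(y')\le s(y)$ whenever $0\le y\le3.5$ and $y'\ge y$. Since $\sqrt{12}<5.5b<3.5$, it follows that
\begin{equation}\label{eq:xi}
\xi(u)\ge\frac{mu^4}{24}\Big(1-\frac{u^2}{75}\Big)\ \text{ for }|u|\le5.5,\qquad \xi(u)\le\frac{mu^4}{24}\ \text{ for }|u|\ge5.5 .
\end{equation}

\medskip\noindent\emph{1. Two preliminary tests.}
By our supposition and \eqref{eq:quad}, $\av{rk_{T+U}}\le0.5066\,\E(T-z)^2$ whenever $|T|\le1$. Let $U'$ be an independent copy of $U$. The characteristic function $A$ of $U-U'$ is nonnegative, and $A(u)\ge1-\frac d2$ for $|u|\le d^{-1/2}$. The choice $T=-U'$ gives $\av{rA}\le0.0398+o(1)$. So for small $d$,
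\begin{equation}\label{eq:budget}
\av{r\,\one_{|u|\le d^{-1/2}}}\le0.04 .
\end{equation}

Next let $T_0$ have density proportional to $2z-x$ on $[0,2z]$, with $T_0=0$ if $z=0$. Then $\E(T_0-z)^2=z^2/3$ and $\E\cos(uT_0)=s(2zu)$. Since the density is decreasing, $\E\sin(uT_0)/u\ge0$. The choice $T=T_0-U'$ therefore gives $\av{rA\,s(2zu)}\le0.01324+o(1)$.

On $|u|\le5.5$ we have $r\ge g\xi$ and $s(2zu)\ge1-z^2u^2/3\ge0$. With \eqref{eq:xi}, this gives $r\,s(2zu)\ge\frac m{24}gu^4(1-0.0395u^2)$ there. The last expression is nonpositive for $|u|>5.5$, so
\[
\av{rA\,s(2zu)}\ge(1-o(1))\,\frac m{24}\,(3-15\cdot0.0395)\ge0.1\,m .
\]
Hence $m\le2/15$ for small $d$.

\medskip\noindent\emph{2. The main test.}
Put
\[
N:=K([0,b]),\qquad h^2:=\frac1N\int_{[0,b]}x^2K(dx),\qquad w(u):=\frac1N\int_{[0,b]}s(ux)K(dx).
\]
Since $b^2\ge3m$ and $m=Nh^2+(1-N)b^2$, we have $N\ge\frac23$ and $Nh^2\le m(3N-2)\le mN^3$. Thus
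\begin{equation}\label{eq:h}
h^2\le mN^2,\qquad\text{and if $h>0$, then}\quad N/h\ge2.73\quad\text{and}\quad\lambda:=N/h^2\ge7.5 .
\end{equation}
On $[0,4\pi^2]$, the function $v\mapsto s(\sqrt v)$ is a product of nonnegative decreasing linear functions, so it is convex. Its extension by zero is a convex minorant of $s(\sqrt v)$ on $[0,\infty)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
w(u)\ge s(uh)\qquad\text{for }|u|h\le2\pi .
\end{equation}

The function $w$ is the characteristic function of a symmetric variable $Y$ with $|Y|\le b$, namely a mixture of triangular variables. Take $T=z+Y$, so that $|T|\le1$, and write $k:=k_{z+U}$. Then
\[
\av{\chi k_{T+U}}-L=\av{(\chi w-g)k}.
\]
We obtain a contradiction by showing that this is nonnegative. Note that $|k-k_z|\le(|u|+z)d/2$, and that $k_z\ge\cos1.54>0$ on $|u|\le5.5$. So $k\ge0$ there for small $d$. For $|u|\ge5.5$ we have $|k|\le\sqrt{1+z^2/u^2}\le1.002$.

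\medskip\noindent\emph{3. Low frequencies.}
If $|u|\le5.5$, then $|u|h\le2.01$. The product formula gives $\log s(y)\ge-\frac{y^2}{12}-\frac{y^4}{1200}$ for $|y|\le2.01$. By \eqref{eq:xi} and \eqref{eq:jensen}, on $|u|\le5.5$,
\[
\chi w=g\,e^{\xi+\log w}\ge g(1+Q),\qquad Q(u):=m\Big(\frac{u^4}{24}-\frac{u^6}{1800}\Big)-\frac{h^2u^2}{12}-\frac{h^4u^4}{1200}.
\]
For $|u|>5.5$ write $\chi w-g=rw-g(1-w)$. In that range $|Q|+1-w\le mu^6/400$, and $\av{gu^6\one_{|u|>5.5}}<0.002$. Consequently
\begin{equation}\label{eq:split}
\av{(\chi w-g)k}\ge\av{gQk_z}-(10^{-5}+o(1))\,m-1.002\,B,\qquad B:=\av{rw\,\one_{|u|>5.5}}.
\end{equation}
Differentiating $F'(x)=(z-x)e^{-x^2/2}$ at $x=z$ shows that $e^{z^2/2}\av{gu^jk_z}$ equals $1$, $3(1-z^2)$ and $5(3-6z^2+z^4)$ for $j=2,4,6$. Since $z\le0.28$ and $h^2\le m\le2/15$,
\begin{equation}\label{eq:low}
\av{gQk_z}=e^{-z^2/2}\Big[m\Big(\frac7{60}-\frac{13z^2}{120}-\frac{z^4}{360}\Big)-\frac{h^2}{12}-\frac{h^4(1-z^2)}{400}\Big]\ge0.961\,(0.1081-0.0837)\,m\ge0.0234\,m .
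\end{equation}

\medskip\noindent\emph{4. High frequencies.}
It remains to bound $B$. All integrands are even, and $2/\sqrt{2\pi}<0.8$. For $u>5.5$ put $y:=uh$. Let $\psi_0:=Nu^2w/2\le\psi$ be the part of $\psi$ that comes from $[0,b]$.

\emph{The range $y\le3.5$.} We claim that $\psi\ge1.5u$ here, by \eqref{eq:jensen}. If $y\le1.4$, then $\psi_0/u\ge Nu\,s(y)/2\ge1.53$. If $1.4\le y\le3.5$, then $\psi_0/u\ge\frac Nh\cdot\frac{1-\cos y}y\ge2.73\cdot0.55>1.5$. Thus $\xi\le\xi_1:=u(u-3)/2$. By convexity of the exponential and \eqref{eq:xi},
\[
rw\le g(e^\xi-1)\le\frac\xi{\xi_1}\,ge^{\xi_1}\le\frac{11}{60}\,mu^2e^{-1.5u}.
\]
As $\int_{5.5}^\infty u^2e^{-1.5u}du<0.0068$, this range contributes at most $0.001\,m$ to $B$. If $h=0$, there is no other range, so assume $h>0$.

\emph{The range $y>3.5$.} By \eqref{eq:h}, $w\le mN\cdot2\psi_0/y^2$. We always have $r\le e^{-\psi_0}$, and for $u\ge d^{-1/2}$ we also have $r\le(2\sqrt d)^{1/2}e^{-\psi_0/2}$. Therefore
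\begin{equation}\label{eq:three}
rw\le mN\Big[0.4\,r\,\one_{u\le d^{-1/2}}+\Big(\frac{2\psi_0}{y^2}-0.4\Big)_+e^{-\psi_0}+o(1)\,\frac{e^{-\psi_0/10}}{y^2}\Big].
\end{equation}
By \eqref{eq:budget}, the first term contributes at most $0.016\,m$.

For the other terms we need to know that the peaks of $\omega:=e^{-\psi_0/10}$ are sparse. We claim that for every nonnegative convex function $\beta$ on $[y_0,\infty)$, with $y_0>0$,
\begin{equation}\label{eq:pack}
\av{\beta(|u|h)\,\omega\,\one_{|u|h\ge y_0}}\le\frac{10}{\sqrt N}\sum_{j\ge0}\beta(y_0+2\pi j).
\end{equation}
We use Wiener's classical argument for positive definite functions. The triangle $\Lambda(u):=(1-|u|h/2\pi)_+$ has a nonnegative Fourier transform, and $\omega$ is a characteristic function by the L\'evy--Khintchine formula. So $\int\omega(u)\Lambda(u-u_0)du\le\int\omega\Lambda$ for every $u_0$. On the support of $\Lambda$, \eqref{eq:jensen} bounds $\omega$ by the periodic function $e^{-\lambda(1-\cos uh)/10}$. The translates of $\Lambda$ by multiples of the period $2\pi/h$ sum to one. Hence
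\[
\int\omega\Lambda\le\int_{-\pi/h}^{\pi/h}e^{-\lambda(1-\cos uh)/10}du\le\int_\R e^{-Nu^2/(5\pi^2)}du\le5\sqrt{2\pi/N}.
\]
By convexity, $\beta(uh)\le\sum_j\beta(y_0+2\pi j)\,\Lambda(u-\frac{y_0+2\pi j}h)$ for $uh\ge y_0$. This proves \eqref{eq:pack}.

Taking $\beta(y)=y^{-2}$ shows that the third term of \eqref{eq:three} contributes $o(1)\,m$.

For the second term, first let $y\ge5$. Maximizing over $\psi_0$ gives
\[
\Big(\frac{2\psi_0}{y^2}-0.4\Big)_+e^{-0.9\psi_0}\le\beta(y):=\frac{2e^{-0.18y^2}}{0.9\,e\,y^2}.
\]
This $\beta$ is convex on $[5,\infty)$, and $\sum_j\beta(5+2\pi j)<0.00037$. By \eqref{eq:pack}, the contribution is at most $0.0037\,m$.

Finally let $3.5<y<5$. Then
\[
\psi_0\ge\lambda(1-\cos y)\ge v:=\lambda\big(0.716+0.8(5-y)\big)\ge5.37 .
\]
So $(2\psi_0/y^2-0.4)_+e^{-\psi_0}\le(v/6-0.4)e^{-v}$. Since $|dv/du|=0.8N/h\ge0.8\cdot2.73$, the contribution is at most
\[
\frac m{2.73}\int_{5.37}^\infty\Big(\frac v6-0.4\Big)e^{-v}dv\le0.0012\,m .
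\]

Altogether $B\le(0.001+0.016+0.0037+0.0012+o(1))\,m=(0.0219+o(1))\,m$. By \eqref{eq:split} and \eqref{eq:low}, $\av{(\chi w-g)k}\ge0.001\,m\ge0$ for small $d$, which is the desired contradiction.
\end{proof}

\begin{theorem}[Exact Minimum Noise Power for Symmetric Shares]\label{thm:main}
There are absolute constants $\delta_0>0$ and $t_0<\infty$ such that, for $0<\delta\le\delta_0$, $0\le\e\le\delta$ and $t\ge t_0$,
\[
\Ws_t=\Ws_\infty=\sigma_G^2 .
\]
\end{theorem}

\begin{proof}
We know that $\Ws_t\le\Ws_\infty\le\sigma_G^2$. Suppose that a symmetric $t$-resilient scheme has power less than $\sigma_G^2$. We compare the sum of its smaller shares with the accompanying infinitely divisible law, in the sense of \citet{GK54}. The variance of the $t$ largest shares will pay for the error.

\medskip\noindent\emph{1. The parameters.}
Let $d_G:=\D/\sigma_G$. By \eqref{eq:H}, $\delta\le0.4\,d_G$, so $\tau\le1.5\,\delta\le0.6\,d_G$. Lemma~\ref{lem:basic}, applied to the Gaussian, shows that $d_G\to0$ as $\delta\to0$. Also $\e/d_G\le0.28$ for small $\delta$. Otherwise \eqref{eq:H} would give
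\[
\delta\le e^{\e/2}\int_0^{\e/0.28}\varphi(\e/x)\,dx=e^{\e/2}\e\Big(\frac{\varphi(0.28)}{0.28}-\bar\Phi(0.28)\Big)<0.981\,e^{\e/2}\e<\e .
\]

Delete the $t$ shares with the largest variances. The sum of the others is private, so their largest variance $v$ is positive. Their total variance is at most $\sigma_G^2-tv$. Add independent Gaussian noise to raise the total to $\sigma^2:=\sigma_G^2-tv/2$, and divide everything by $\sigma$. Put
\[
d:=\D/\sigma,\qquad z:=\e/d,\qquad \eta:=v/\sigma^2 .
\]
Then $(d/d_G)^2=1+t\eta/2\le2$. So $z\le0.28$, and $d$ is as small as we wish if $\delta_0$ is small. Moreover $d-d_G\ge d\,t\eta/8$, and \eqref{eq:H} gives
\begin{equation}\label{eq:slack}
H(d)-\delta\ge(d-d_G)/3\ge d\,t\eta/24 .
\end{equation}

\medskip\noindent\emph{2. The accompanying law.}
Let $X_i$ be the remaining rescaled shares, and let $v_0$ be the rescaled variance of the added Gaussian. Put $\alpha_i(u):=1-\E\cos(uX_i)$, so that $0\le\alpha_i\le\eta u^2/2$. The function $\psi:=v_0u^2/2+\sum_i\alpha_i$ has the form required in Lemma~\ref{lem:key}: the measure $K$ is $\sum_ix^2\Pr[|X_i|\in dx]$ plus an atom $v_0$ at zero.

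Fix a nonnegative characteristic function $\zeta$, supported on $[-1,1]$, of a law with finite variance. A normalized convolution of two triangles will do. Then
\[
\chi_0(u):=\zeta(\sqrt\eta\,u)\,e^{-v_0u^2/2}\prod_i(1-\alpha_i(u))
\]
is the characteristic function of a symmetric noise that is private for sensitivity $d$. On the support of $\zeta(\sqrt\eta\,u)$ we have $\alpha_i\le\frac12$, and hence $e^{-\alpha_i-\alpha_i^2}\le1-\alpha_i\le e^{-\alpha_i}$. Since $\sum_i\alpha_i^2\le\eta u^4/4$, there is an absolute constant $C\ge1$ such that for all $u$,
\[
e^{-\psi(u)}\big(1-C\eta(u^2+u^4)\big)_+\le\chi_0(u)\le e^{-\psi(u)} .
\]
Let $\chi:=e^{-\psi}$ on $[-5.5,5.5]$ and $\chi:=\max(\chi_0,g)$ elsewhere. As $g\le e^{-\psi}\le1$, we get $\av{|\chi-\chi_0|}\le C'\eta$ for an absolute constant $C'$.

The first two conditions in \eqref{eq:chi} hold by construction. For the third, Lemma~\ref{lem:basic} gives $\chi_0(u)|1-e^{iua}|\le2\tau\le1.2\,d$ for $|a|\le d$. When $|u|\ge d^{-1/2}$ we may take $a=\sqrt d/|u|$, which yields $\chi_0(u)\le2\sqrt d$. The same bound holds for $g(u)$ when $d$ is small.

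\medskip\noindent\emph{3. The contradiction.}
Lemma~\ref{lem:key} provides $T$ with $|T|\le1$ and $\av{\chi k_{T+U}}\ge L$. Since $|k_{T+U}|\le2$, we get $\av{\chi_0k_{T+U}}\ge L-2C'\eta$. Now apply \eqref{eq:test} twice. For the noise with characteristic function $\chi_0$ and this $T$, the left side is at most $\delta$. For the standard normal and the threshold $z$, it equals $H(d)$. As $c\le2d$,
\[
H(d)-\delta\le\frac c{\sqrt{2\pi}}\cdot2C'\eta\le2C'd\eta .
\]
This contradicts \eqref{eq:slack} as soon as $t>48C'$.
\end{proof}

\section{Comparison with the Truncated Laplacian Mechanism}\label{sec:compare}

We evaluate the bounds in two high privacy regimes, using \eqref{eq:tl} and \eqref{eq:H}.
\begin{itemize}
\item If $\delta\to0$ and $\e=o(\delta)$, then $\tau\sim\delta$ and
\[
\Va\sim\frac\D{4\delta},\qquad \Vb\sim\frac{\D^2}{12\delta^2},\qquad \sigma_G^2\sim\frac{\D^2}{2\pi\delta^2}.
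\]
\item If $\e=\delta\to0$, then $\tau\sim\frac32\e$ and
\[
\Va\sim(1-2\log\tfrac32)\frac\D\e,\qquad \Vb\sim2(1-2\log\tfrac32-\log^2\tfrac32)\frac{\D^2}{\e^2},\qquad \sigma_G\sim z_*\frac\D\e,
\]
where $z_*\approx0.2760$ solves $\varphi(z)/z-\bar\Phi(z)=1$.
\end{itemize}
Theorems~\ref{thm:dickman}, \ref{thm:one}, \ref{thm:id} and \ref{thm:main} give the following asymptotic ratios to $\Vb$. An interval contains all limit points of the ratio.

\begin{center}
\begin{tabular}{l|c|c}
 & $\delta\to0$, $\e=o(\delta)$ & $\e=\delta\to0$\\ \hline
Arbitrary shares, $W_t$ with $t\ge1$ & $[1.5,\ 1.892]$ & $[1.27,\ 1.55]$\\
Infinitely divisible noise, $W_\infty$ & $[1.71,\ 1.892]$ & $[1.27,\ 1.55]$\\
Symmetric shares, $\Ws_t$ with $t\ge t_0$ & $6/\pi\approx1.910$ & $\approx1.544$
\end{tabular}
\end{center}

The first column shows that $W_t<\Ws_t$ when $t\ge t_0$ and both $\delta$ and $\e/\delta$ are small enough.

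\section{Conclusion and Discussion}\label{sec:concl}

For $\e\le\delta\le\delta_0$, symmetric shares that tolerate a sufficiently large constant number of colluders cannot improve on the optimal Gaussian mechanism at all. In the two regimes of Section~\ref{sec:compare}, even one known share keeps every scheme a constant factor away from the truncated Laplacian. When $\delta$ is much smaller than $\e$, as in most deployments, the saving from truncation can be distributed with no loss to leading order.

Our lower bounds concern sums of independent shares. They do not apply to protocols that sample the noise inside a general secure computation. We have not computed $\delta_0$ and $t_0$, and we do not know whether $t_0=1$ suffices, or at which ratio $\e/\delta$ the Gaussian stops being optimal. We have also not determined the optimum without symmetry. For infinitely divisible noise with $\delta\to0$ and $\e=o(\delta)$, the Dickman mechanism is asymptotically within $11\%$ of it. Whether its constant $e^{-2\gamma}/2$ is the best possible remains open.

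\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2018)]{Aga18}
N.~Agarwal, A.~T. Suresh, F.~Yu, S.~Kumar, and B.~McMahan.
cpSGD: Communication-efficient and differentially-private distributed SGD. \emph{NeurIPS}, 2018.

\bibitem[Agarwal et~al.(2021)]{AKL21}
N.~Agarwal, P.~Kairouz, and Z.~Liu.
The Skellam mechanism for differentially private federated learning. \emph{NeurIPS}, 2021.

\bibitem[Awan and Ramasethu(2023)]{AR23}
J.~Awan and A.~Ramasethu.
Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343, 2023.

\bibitem[Balle and Wang(2018)]{BW18}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. \emph{ICML}, 2018.

\bibitem[Bonawitz et~al.(2017)]{Bon17}
K.~Bonawitz et~al.
Practical secure aggregation for privacy-preserving machine learning. \emph{CCS}, 2017.

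\bibitem[Dwork et~al.(2006a)]{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.

\bibitem[Dwork et~al.(2006b)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Geng et~al.(2018)]{GDGK18}
Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar.
Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877, 2018.

\bibitem[Geng and Viswanath(2016)]{GV16}
Q.~Geng and P.~Viswanath.
Optimal noise adding mechanisms for approximate differential privacy. \emph{IEEE Transactions on Information Theory}, 62(2), 2016.

\bibitem[Gnedenko and Kolmogorov(1954)]{GK54}
B.~V. Gnedenko and A.~N. Kolmogorov.
\emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.

\bibitem[Goldstein and Reinert(1997)]{GR97}
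L.~Goldstein and G.~Reinert.
Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7(4), 1997.

\bibitem[Grabchak et~al.(2022)]{GMP22}
M.~Grabchak, S.~A. Molchanov, and V.~Panov.
Around the infinite divisibility of the Dickman distribution and related topics. \emph{Zapiski Nauchnykh Seminarov POMI}, 515, 2022.

\bibitem[Harrison and Manurangsi(2025)]{HM25}
C.~Harrison and P.~Manurangsi.
Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime. \emph{FORC}, 2025.

\bibitem[Kairouz et~al.(2021)]{KLS21}
P.~Kairouz, Z.~Liu, and T.~Steinke.
The distributed discrete Gaussian mechanism for federated learning with secure aggregation. \emph{ICML}, 2021.

\bibitem[Pagh and Stausholm(2022)]{PS22}
R.~Pagh and N.~M. Stausholm.
Infinitely divisible noise in the low privacy regime. \emph{ALT}, 2022.

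\bibitem[Selvi et~al.(2023)]{SLW23}
A.~Selvi, H.~Liu, and W.~Wiesemann.
Differential privacy via distributionally robust optimization. arXiv:2304.12681, 2023.

\bibitem[Wei et~al.(2026)]{WBP26}
Y.~Wei, A.~Bienstock, and A.~Polychroniadou.
Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

\end{thebibliography}
\end{document}
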